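# Tree Priors as Hidden Sparsity Assumptions in Multi-Treatment Causal Inference with Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several treatments share unobserved confounders, the data can confine their effects to an ellipsoid without distinguishing between its points. We ask where in this ellipsoid the posterior goes when the causal response has a Bayesian additive regression trees (BART) prior. When the observed regression is additive, the posterior collapses onto the minimizers of an explicit functional. The collapse is exponentially fast in $n^{1/3}(\log n)^{2/3}$, and we find the exact exponent. For a linear regression and at least as many trees as treatments, the functional is the $\ell_{2/3}$ penalty on standardized effects. The posterior then concludes either that there are at least as many null treatments as confounders, or that confounding is as strong as the analyst allowed. The number of trees may grow at any polynomial rate slower than $n^{1/3}$. A single tree instead minimizes the number of nonzero effects. The proof determines the leading term of the log marginal likelihood of BART.

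## 1 Introduction

A Bayesian analysis of a partially identified effect is expected to remain uncertain as data accumulate. In a regular parametric model with a smooth positive prior density, the limiting posterior is spread over the whole identification region (Gustafson, 2015).

Zheng, D'Amour and Franks (2021a) study how priors shape the posterior when multiple treatments are confounded by latent factors. They contrast a *transparent* parameterization, with a prior on the observed regression, and a *scientific* one, with a prior on the causal response. For linear outcomes they use both, and introduce negative controls and sparsity as deliberate extra assumptions. For nonlinear outcomes they use BART in the transparent parameterization only, and note that scientific parameterizations of such models remain unexplored.

In this paper we move the BART prior to the causal response. This appears to assume less than any linear model does, but it acts as a sparsity assumption of unbounded strength. Observationally equivalent responses differ by linear functions, and a sum of trees pays for every slope it must imitate. The price grows with the sample size, so the posterior selects the cheapest response. We compute that price to leading order.

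**Related Work.** The qualitative mechanism is the regularization-induced confounding of Hahn, Murray and Carvalho (2020), who observed that the preference of BART for few splits biases effect estimates. Prado et al. (2021) modify BART to avoid non-identifiability when a linear term and the trees share covariates. Linero (2025) shows that a linear model plus BART adapts to an exactly linear truth. That is the case in which the trees have nothing left to fit. Here the linear term is confined to an ellipsoid, and we must compare nonzero remainders whose costs have the same order.

Contraction rates for BART (Ročková and Saha, 2019; Ročková and van der Pas, 2020) cannot make this comparison, because it is decided by constants. Tan et al. (2024) characterize the limiting posterior for discrete covariates, where a finite forest fits exactly. McCartan and Huang (2026) study the limit of infinitely many trees. We are not aware of an earlier exact leading term for the marginal likelihood when a smooth nonconstant function must be approximated. The functional we obtain comes from the cube-root law of scalar quantization (Panter and Dite, 1951).

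**Contributions.** We provide 1) a large deviation principle for the posterior of the confounding bias, with all factor and variance parameters unknown, 2) a description of how the number of trees determines the implied form of sparsity, and 3) an example in which three trees recover the true effects and four trees get every effect wrong.

## 2 Problem Setting

### 2.1 The Factor Model and Its Identification Region

There are $k$ treatments $T$, $m<k$ unobserved confounders $U$, and a scalar outcome $Y$. Following Zheng et al. (2021a),
$$U\sim N_m(0,I),\qquad T\mid U\sim N_k(BU,\sigma_t^2I),\qquad Y\mid T,U\sim N\big(g(T)+\gamma'U,\ \sigma^2_{y|t,u}\big).$$
The effect of $t_1$ relative to $t_2$ is $g(t_1)-g(t_2)$. Put $\Sigma=BB'+\sigma_t^2I$ and $\Sigma_{u|t}=I-B'\Sigma^{-1}B$. The observed data satisfy
$$T\sim N_k(0,\Sigma),\qquad Y\mid T=t\ \sim\ N\big(g(t)+b't,\ \sigma^2\big),\tag{1}$$
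where $b=\Sigma^{-1}B\gamma$ is the *bias vector* and $\sigma^2=\sigma^2_{y|t,u}+\gamma'\Sigma_{u|t}\gamma$.

Write $\gamma=\sigma\Sigma_{u|t}^{-1/2}v$. Then $\|v\|^2=R^2_{Y\sim U|T}$ is the fraction of residual outcome variance explained by the confounders. The analyst bounds it by some $R^2_{\max}\in[0,1]$. Since $\Sigma^{-1}B\Sigma_{u|t}^{-1}B'\Sigma^{-1}=\sigma_t^{-2}I-\Sigma^{-1}$, the bias ranges over the ellipsoid
$$\mathcal E(\Sigma,\sigma)=\big\{\sigma(\sigma_t^{-2}I-\Sigma^{-1})^{1/2}x:\ \|x\|\le R_{\max}\big\}$$
in the column space of $B$ (Zheng et al., 2021b). As $\sigma_t^2$ is the smallest eigenvalue of $\Sigma$, this set depends continuously on $(\Sigma,\sigma)$.

The data $\mathcal D_n$ are $n$ independent pairs $(T^{(i)},Y_i)$. Their true law has loadings $B_0$, treatment covariance $\Sigma_0$, and $Y\mid T\sim N(f(T),\sigma_0^2)$. With $\mathcal E=\mathcal E(\Sigma_0,\sigma_0)$, the responses $g(t)=f(t)-b't$, $b\in\mathcal E$, all generate this same law.

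Throughout we assume that
$$f(t)=\sum_{j=1}^k f_j(t_j),\qquad\text{with each }f_j'\text{ bounded and Lipschitz}.$$
Additivity is required only of the truth. The fitted trees may contain arbitrary interactions.

### 2.2 A Tree Prior in the Scientific Parameterization

We give $g$ the prior of Chipman, George and McCulloch (1998, 2010), a sum of $M$ independent trees. A node of depth $d$ holding at least two observations splits with probability $\alpha_1(1+d)^{-\alpha_2}$, where $0<\alpha_1<1$ and $\alpha_2>0$. The splitting variable $j$ is uniform. The cut $c$ is uniform over the values of that variable in the node, excluding the largest, and the children are $\{t_j\le c\}$ and $\{t_j>c\}$. Leaf values are independent $N(0,s^2/M)$, with $s>0$ fixed. The number of trees is either fixed or tends to infinity, and
$$\log M/\log n\to\mu\in[0,1/3).$$

Independently, $\omega=(B,\sigma_t,\sigma,v)$ has a fixed proper prior on $\{\sigma_t,\sigma>0,\ \|v\|\le R_{\max}\}$. We require that a ball of small radius $x$ about any point $\omega$ of this set has mass at least $x^{C(\omega)}$. This holds, for example, when $R^2_{Y\sim U|T}$ and the direction of $v$ are uniform and the other parameters have a positive continuous density. The posterior $\Pi(\cdot\mid\mathcal D_n)$ combines these priors with the likelihood (1).

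## 3 Implicit Prior Assumptions

Let $p_j$ be the true density of treatment $j$. Call $j$ *active at $b$* if $f_j(x)-b_jx$ is not constant, and let $N(b)$ be the number of active treatments. Define
$$J(b)=\sum_{j=1}^kJ_j(b),\qquad J_j(b)=\int|f_j'(x)-b_j|^{2/3}\,p_j(x)^{1/3}\,dx.$$
The set $\mathcal E_M=\{b\in\mathcal E:N(b)\le M\}$ is compact, and equals $\mathcal E$ when $M\ge k$. Let $J^{(M)}$ equal $J$ on $\mathcal E_M$ and $+\infty$ elsewhere.

### 3.1 Enough Trees

**Theorem 1.** *Suppose $\mathcal E_M$ is nonempty. Put $J^*=\min_{\mathcal E_M}J$ and*
$$a_n=n^{1/3}(\log n)^{2/3},\qquad c_*=\left(\frac{(1-3\mu/2)^2}{32\,\sigma_0^2}\right)^{1/3}.$$
*For every Borel set $S\subset\mathbb R^k$,*
$$-c_*\Big(\inf_{\operatorname{int}S}J^{(M)}-J^*\Big)-o_P(1)\ \le\ \frac{\log\Pi(b\in S\mid\mathcal D_n)}{a_n}\ \le\ -c_*\Big(\inf_{\operatorname{cl}S}J^{(M)}-J^*\Big)+o_P(1),$$
*where an upper bound of $-\infty$ means divergence in probability. In particular, the posterior of $b$ concentrates on the minimizers of $J$ over $\mathcal E_M$. The ratio $Z_n$ of the marginal likelihood to the true likelihood satisfies*
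$$\log Z_n=-(c_*J^*+o_P(1))\,a_n.$$

*Proof:* Appendix A.

The proof also shows that $g(t)-\{f(t)-b't\}$ tends to zero in empirical mean square under the posterior. The treatment effects therefore follow $b$. Taking $R_{\max}=0$ gives the marginal likelihood of ordinary BART regression.

The constant has a simple interpretation. A step function with $K$ well-placed cuts approximates $f_j(x)-b_jx$ with mean squared error about $J_j^3/(12K^2)$. Each cut adds a leaf whose value costs $(1/3-\mu/2)\log n$ in log prior mass. Balancing the two gives $c_*J_ja_n$. The main work is to show that no forest does better by using interactions, overlapping trees, small leaves or the noise.

**Corollary 1.1.** *Suppose $f(t)=f(0)+\check\beta't$, $M\ge k$, and $B_0$ has rank $m$. The posterior of the effect vector $\beta=\check\beta-b$ concentrates on the solutions of*
$$\text{minimize }\ \sum_{j=1}^k\operatorname{Var}(T_j)^{1/3}\,|\beta_j|^{2/3}\quad\text{subject to }\ \check\beta-\beta\in\mathcal E.\tag{2}$$
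*Every solution has at least $m$ zero entries or has $R^2_{Y\sim U|T}=R^2_{\max}$. Hence, if fewer than $m$ true effects are zero and the true $R^2_{Y\sim U|T}$ is below $R^2_{\max}$, some neighborhood of the true effects has posterior probability tending to zero.*

Zheng et al. (2021a) show that $m$ negative controls with linearly independent loadings identify all effects. Unless it is stopped by the bound on confounding, the tree prior chooses such negative controls for the analyst. It does so even when there is no confounding at all.

### 3.2 Few Trees

A single tree is inefficient at fitting additive functions (Tan, Agarwal and Yu, 2022). When active treatments must share trees, this inefficiency changes the order of the cost.

**Theorem 2.** *Let $M$ be fixed and $q=\min_{b\in\mathcal E}\lceil N(b)/M\rceil$. The posterior of $b$ concentrates on $\mathcal E_{qM}$. In particular, with one tree it concentrates on the points of $\mathcal E$ with the fewest active treatments.*

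*Proof:* Appendix A.

**Corollary 2.1.** *Suppose $M=1$, every $m$ rows of $B_0$ are linearly independent, and the true $R^2_{Y\sim U|T}$ is at most $R^2_{\max}$. If at most $(k-m)/2$ treatments affect the outcome, the posterior of $b$ is consistent.*

This sparsity level is the null treatments condition of Miao et al. (2023). Bayesian CART thus carries out their identification strategy without being told to.

## 4 Worked Demonstration

In the simulation of Zheng et al. (2021a), the observed coefficients are $\pm1$, and $\beta=0$ is compatible with the data at $R^2_{Y\sim U|T}=0.5$. This is the only point with $J=0$. If $R^2_{\max}\ge0.5$, Theorem 1 says that the posterior concludes that no treatment has an effect. It reaches the same conclusion for the observationally equivalent process with no confounding and effects $\pm1$.

The number of trees can reverse a conclusion. Take $k=5$, $m=1$, $B_0=(4,1,1,1,1)'$ and $\sigma_t=\sigma_0=R_{\max}=1$. Let the truth be $g(t)=0.4\,t_1$ and $\gamma=0$. Then $\mathcal E=\{xB_0:21x^2\le1\}$, and the objective in (2) is
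$$272^{1/3}\,|0.1-x|^{2/3}+128^{1/3}\,|x|^{2/3}.$$
Its unique minimizer is $x=0.1$. One treatment is active at $x=0$, four at $x=0.1$, and five elsewhere. Theorem 1 gives the following limits.

| Number of trees | Limiting effects | Limiting $R^2_{Y\sim U\mid T}$ |
|---|---|---|
| $M\le3$ | $(0.4,\,0,\,0,\,0,\,0)$ | $0$ |
| $M\ge4$ | $(0,\,-0.1,\,-0.1,\,-0.1,\,-0.1)$ | $0.21$ |

With four or more trees, the posterior dismisses the only real effect and reports four spurious ones, although the null treatments condition holds.

## 5 Conclusion

A BART prior on the causal response is an identifying assumption, and its content depends on the number of trees. The transparent analysis of Zheng et al. (2021a) is not affected. Another remedy is to add to the trees a linear term $\theta't$ with a flat prior. Reparameterizing by $\theta+b$ then removes $v$ from the likelihood, so $v$ keeps its conditional prior.

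Our results are asymptotic and concern the exact posterior. The error terms decay slowly, and we make no claim about particular sample sizes or samplers. We have not treated truths with interactions, $n^{1/3}$ or more trees, or implementations that restrict cuts to a fixed grid.

## Appendix A. Proofs

We write "whp" for "with probability tending to one". Let $P$ be the true law of $T$, $p$ its density, $P_n$ the empirical law, and $\|\cdot\|_n$ the $L^2(P_n)$ norm. Put
$$\xi_i=Y_i-f(T^{(i)}),\qquad e(t)=f(t)-b't-g(t).$$
A *forest* is the list of $M$ trees without their leaf values, and $L$ is its total number of leaves. The likelihood ratio against the truth is $\Lambda_T\Lambda_Y$, with one factor for the treatments and one for the outcomes given the treatments. Let $Z(\mathcal A)=\int_{\mathcal A}\Lambda_T\Lambda_Y\,d\Pi$. Constants $c,C>0$ may change from line to line.

Set $\ell=\log n$, $\kappa=(n/\ell)^{1/3}$ and $\chi=1/3-\mu/2$, so that $a_n=\kappa\ell=n/\kappa^2$. For $x>0$ and $y\ge0$,
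$$\chi x+\frac{y^3}{24\sigma_0^2x^2}\ \ge\ c_*y,\qquad\text{with equality at }x=zy,\quad z=(12\chi\sigma_0^2)^{-1/3}.\tag{3}$$

### A.1 Localization

Lemma 1 and inequality (10) below adapt standard arguments (Ghosal and van der Vaart, 2017). Fix an integer $q\ge0$ and a scale $A_n=n^{q/(q+2)}\ell^{C_0}\ge M$, with $C_0>0$. Theorem 1 uses $q=1$ and $A_n=a_n$. Put $L_n=A_n\ell^{1/2}$ and
$$\mathcal R(\delta)=\big\{L\le L_n,\ \ n\|e\|_n^2\le A_n\ell^2,\ \ |\sigma-\sigma_0|\le\delta,\ \ \operatorname{dist}(b,\mathcal E)\le\delta\big\}.$$
This set depends on the data only through the treatments.

**Lemma 1.** *We have $\sup\Lambda_T=O_P(1)$. For all $\delta,C>0$, whp $Z(\mathcal R(\delta)^c)\le \exp(-CA_n)$.*

*Proof.* Let $\psi(x)=x-1-\log x$, extended to matrices by summing over eigenvalues. With $\hat\Sigma=P_n(tt')$,
$$2\log\Lambda_T=n\psi(\Sigma_0^{-1}\hat\Sigma)-n\psi(\Sigma^{-1}\hat\Sigma).$$
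The first term is $O_P(1)$, which proves the first claim. For any $\delta'>0$, it also follows that whp $\Lambda_T\le \exp(-cn)$ on $\{\|\Sigma-\Sigma_0\|>\delta'\}$.

Given the treatments, $\Lambda_Y$ has mean one. By Markov's inequality, whp $\int_{\mathcal A}\Lambda_Yd\Pi\le n\Pi(\mathcal A)$ for any given $\mathcal A$ determined by the treatments. So we may discard $\{\|\Sigma-\Sigma_0\|>\delta'\}$. Beyond a fixed depth, each tree is dominated by a bounded number of subcritical binary branching processes, so its size has a bounded exponential moment. Hence $\Pi(L>L_n)\le \exp(CM-cL_n)$, and we may discard $\{L>L_n\}$ too.

There are at most $(Cn)^{L_n}$ remaining forests. For each, the vector $(e(T^{(i)}))_i$ lies in the span of the leaf indicators, the $k$ coordinates and $f$. By a union bound on chi-squared tails, whp the projection of $\xi$ on every such span has squared norm $O(L_n\ell)=o(A_n\ell^2)$. Put $V=n^{-1}\sum(\xi_i+e(T^{(i)}))^2$ and $V_0=n^{-1}\sum\xi_i^2$. Then, uniformly,
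$$V\ge V_0+\tfrac12\|e\|_n^2-o(A_n\ell^2/n),\qquad 2\log\Lambda_Y=n\psi(V_0/\sigma_0^2)-n\psi(V/\sigma^2)-n\log(V/V_0),$$
and $n\psi(V_0/\sigma_0^2)=O_P(1)$.

If $n\|e\|_n^2>A_n\ell^2$, this gives $\log\Lambda_Y\le-cA_n\ell^2$. Otherwise $V\to\sigma_0^2$ uniformly, so $|\sigma-\sigma_0|>\delta'$ gives $\log\Lambda_Y\le-cn$. For small $\delta'$, continuity of $\mathcal E(\Sigma,\sigma)$ places all remaining parameters in $\mathcal R(\delta)$. ∎

**Lemma 2.** *Let $\mathcal U$ be a nonempty deterministic set of functions with $\log|\mathcal U|\le A_n$. For some $c>0$, whp $|P_n-P|\le n^{-c}$ on all sets $\{\pm e>x,\ \pm u>y\}$ with $L\le L_n$, $b\in\mathbb R^k$, $u\in\mathcal U$ and $x,y\in[-\infty,\infty)$.*

*Proof.* Allow $g$ to be any linear combination of $L_n$ indicators of boxes. On $2n$ points the boxes have at most $(2n+1)^{2kL_n}$ joint traces. Given these, $e-x$ lies in a linear space of dimension at most $L_n+k+2$. The class therefore has at most $\mathcal N=|\mathcal U|(2n+1)^{CL_n}$ traces. By Vapnik and Chervonenkis (1971), the failure probability is at most $4\mathcal N\exp(-n^{1-2c}/8)$. This tends to zero for $c<1/(q+2)$. ∎

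Set $\varepsilon=\ell^{-4}$ and $\rho=2\ell^3(A_n/n)^{1/2}$. On $\mathcal R(\delta)$ we have $P_n(|e|>\rho)\le\varepsilon/4$. So whp
$$P(|e|>\rho)\le\varepsilon/2\quad\text{throughout }\mathcal R(\delta).\tag{4}$$

**Lemma 3.** *If $M$ is fixed and $N(b^\circ)>qM$, then $b^\circ$ has a neighborhood $O$ such that whp no point of $\mathcal R(1)$ has $b\in O$.*

*Proof.* Choose $O$ and a bounded box $Q$ of positive volume such that $|f_j'(t_j)-b_j|\ge c$ for all $t\in Q$, $b\in O$ and $j$ active at $b^\circ$. Suppose a point of $\mathcal R(1)$ has $b\in O$, and intersect all its leaves with $Q$. By (4), $|e|\le\rho$ on all but a fraction $o(1)$ of the volume of $Q$.

Fix an active $j$. The forest cuts each line parallel to axis $j$ into segments on which $g$ is constant. On each segment, $\{|e|\le\rho\}$ has length at most $2\rho/c$. So all but $o(1)$ of $Q$ lies on segments of length at most $\rho\ell$. Each such point is within $\rho\ell$ of a $j$-face of a leaf containing it. The points for which this happens in a leaf of $j$-width exceeding $\rho\ell^2$ form a fraction at most $2M/\ell$.

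Thus all but $o(1)$ of the points lie, for each active $j$, in a leaf of $j$-width at most $\rho\ell^2$. A point lies in only $M$ leaves, so one of them is this narrow in $q+1$ directions. These narrow leaves cover most of $Q$, which requires
$$L\ge c(\rho\ell^2)^{-(q+1)}=n^{(q+1)/(q+2)-o(1)}.$$
This contradicts $L\le L_n$. ∎

### A.2 The Upper Bound

In this subsection $A_n=a_n$, so $\rho=2\ell^3/\kappa$. For a forest, let $\phi(t)\in\{0,1\}^L$ be the vector of leaf indicators. Define its *essential rank* $r$ as the least dimension of a subspace $W$ with $P(\phi(T)\in W)\ge1-\varepsilon$. Fix such a $W$ and put $G=\{t:\phi(t)\in W\}$. The next lemma shows that $r$ controls both the resolution of the forest and its prior cost.

**Lemma 4.** *(a) There are sets $\mathcal C_1,\dots,\mathcal C_k\subset\mathbb R$ with $\sum_j|\mathcal C_j|\le r$ and the following property. If $t,\tilde t\in G$ differ only in coordinate $j$ and $\phi(t)\ne\phi(\tilde t)$, then the closed interval between $t_j$ and $\tilde t_j$ meets $\mathcal C_j$.*

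*(b) Given the forest and $b$, the prior probability of $\{P(|e|>\rho)\le\varepsilon/2\}$ is at most $(C\rho\sqrt M)^r=\exp\{-(\chi+o(1))r\ell\}$.*

*Proof.* (a) Call such a pair a $j$-jump. Take any finite family of jumps in which those with the same $j$ have disjoint intervals. We claim that the vectors $\phi(t)-\phi(\tilde t)\in W$ are linearly independent.

Suppose there is a nontrivial relation, and keep only the jumps with nonzero coefficients. Choose a tree that separates one of them. If this tree separates a $j$-jump, it does so at a node that splits variable $j$ within the jump's interval. Different jumps therefore have different nodes. Take such a node of least depth, and sum the coordinates belonging to the leaves below its left child. The result is $\pm1$ for that node's jump. It is $0$ for every other jump, because a pair with exactly one point in that child is separated at the node or at an ancestor. This contradicts the relation.

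So if $K_j$ is the largest number of disjoint intervals of $j$-jumps, then $\sum K_j\le r$. A family of compact intervals with at most $K_j$ pairwise disjoint members can be pierced by $K_j$ points. This is Gallai's theorem for finite families, and extends to infinite ones by compactness. Let $\mathcal C_j$ be these points.

(b) Draw $t^1,\dots,t^r$ in turn from $P$, each conditioned on its vector $\phi$ lying outside the span of the earlier ones. By minimality of $r$, each conditioning event has probability greater than $\varepsilon$. If $P(|e|>\rho)\le\varepsilon/2$, then with probability at least $2^{-r}$ all the draws satisfy $|e(t^i)|\le\rho$.

For fixed draws, the matrix with rows $\phi(t^i)$ has an $r\times r$ minor that is a nonzero integer. Given the other $L-r$ leaf values, $(g(t^i))_{i\le r}$ therefore has density at most $\{M/(2\pi s^2)\}^{r/2}$. By Fubini's theorem, the required probability is at most $2^r(2\rho)^r\{M/(2\pi s^2)\}^{r/2}$. ∎

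We also need an orthogonality bound. Suppose $u(t_j)$ is supported on disjoint intervals of length at most $h$ and has Lebesgue integral zero on each. Suppose $w(t)$ is constant in $t_j$ on each of them. Subtracting the midpoint value of $p$ along each interval gives
$$|P(wu)|\le h\,\|w\|_\infty\|u\|_\infty\int|\partial_jp|.\tag{5}$$

**Lemma 5.** *For every $b^\circ$ and $\zeta>0$, there is a neighborhood $O$ of $b^\circ$ such that whp $Z(b\in O)\le\exp\{-(c_*J(b^\circ)-\zeta)a_n\}$.*

*Proof.* Put $F_j(x)=f_j(x)-b_j^\circ x$. Fix $D$ with $\chi D>c_*J(b^\circ)$, a large $H$, and small $\delta,\delta_1>0$. Implied constants below do not depend on $\delta_1$. Let $O$ be the open ball of radius $\delta_1$ about $b^\circ$. By Lemma 1, it suffices to bound the integral of $\Lambda_Y$ over $\mathcal A=\mathcal R(\delta_1)\cap\{b\in O\}$.

*Step 1: a small class of test functions.* Divide $[-H,H]$ into $\lceil\delta\kappa\rceil$ equal coarse intervals. Divide each into $\lceil\ell^4\rceil$ equal fine intervals, of length $h=O(\varepsilon/\kappa)$. Consider partitions $\mathcal P_1,\dots,\mathcal P_k$ of $[-H,H]$, each using all coarse endpoints and at most $D\kappa$ further fine ones. Writing $x_I$ for the midpoint of $I$, define
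$$u(t)=\sum_ju_j(t_j),\qquad u_j(x)=F_j'(x_I)(x-x_I)\ \text{ on }I\in\mathcal P_j,$$
with $u_j=0$ outside $[-H,H]$. The class $\mathcal U$ of these functions has $\log|\mathcal U|=O(\kappa\log\ell)=o(a_n)$, and $\|u_j\|_\infty=O(1/\kappa)$. We work on the event of Lemma 2 for this class.

Let $\nu=\kappa^2\sum_jPu_j^2=O(1)$. By (5), $\kappa^2Pu^2=\nu+o(1)$. Also
$$Pu_j^2=\tfrac1{12}\sum_{I\in\mathcal P_j}F_j'(x_I)^2p_j(x_I)|I|^3+o(\kappa^{-2}).$$
Hölder's inequality and convergence of Riemann sums give, uniformly on $\mathcal U$,
$$\nu\ge\sum_j\frac{(J_j^H)^3}{12\,y_j^2}-o(1),\qquad y_j=\frac{|\mathcal P_j|}{\kappa},\quad J_j^H=\int_{-H}^H|F_j'|^{2/3}p_j^{1/3}.\tag{6}$$

*Step 2: a forest of small rank leaves an error correlated with a test function.* Suppose $r\le D\kappa$. Form $\mathcal P_j$ from the coarse endpoints and the fine endpoint nearest to each point of $\mathcal C_j\cap[-H,H]$. The resulting $u$ depends only on the forest, and
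$$\sum_jy_j\le r/\kappa+k\delta+o(1).\tag{7}$$

Take any parameter in $\mathcal A$ with this forest. Let $G'$ consist of the $t\in G$ with $|e(t)|\le\rho$ and $\operatorname{dist}(t_j,\mathcal C_j)>h$ for all $j$. By (4), its complement has probability $O(\varepsilon)$.

Consider a segment on which $t_j$ ranges over some $I\in\mathcal P_j$ and the other coordinates are fixed. All its points in $G'$ have the same $\phi$. Otherwise a point of $\mathcal C_j$ would lie between two of them, at distance more than $h$ from both, and its nearest fine endpoint would be interior to $I$. So $g$ is constant on these points, and on $G'\cap\{|t_j|\le H\}$,
$$e=u_j+w_j+O(\delta_1\kappa^{-1}+\kappa^{-2}).$$
Here $w_j$ is constant on each such segment, is set to zero on segments missing $G'$, and satisfies $|w_j|\le2\rho$.

Let $\bar e$ be $e$ clipped to $[-\rho,\rho]$. By (5), $P(w_ju_j)=O(\rho\kappa^{-2})$. The complement of $G'$ contributes $O(\rho\varepsilon/\kappa)=o(\kappa^{-2})$ to $P\{(\bar e-u_j-w_j)u_j\}$. Hence
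$$\kappa^2P(\bar eu)\ge\nu-C\delta_1-o(1).$$
Write $\bar eu$ and $u^2$ as integrals of indicators of level sets. Lemma 2 shows that replacing $P$ by $P_n$ changes their means by $O(\rho\kappa^{-1}n^{-c})=o(\kappa^{-2})$. Finally, $|P_n\{(e-\bar e)u\}|\le\|u\|_\infty\|e\|_n^2/\rho=o(\kappa^{-2})$. Therefore, uniformly,
$$nP_n(eu)\ge(\nu-C\delta_1-o(1))a_n,\qquad nP_nu^2=(\nu+o(1))a_n.\tag{8}$$

*Step 3: change of measure.* Let $\Xi$ be the event that $\sum_i\xi_iu(T^{(i)})\ge-\delta_1a_n$ for all $u\in\mathcal U$. Given the treatments, each sum is centered Gaussian with variance $O(a_n)$. Since $\log|\mathcal U|=o(a_n)$, $\Xi$ holds whp.

Under the parameter $(g,b,\sigma)$, the same sum has mean $-nP_n(eu)$ and variance $\sigma^2nP_nu^2$. Chernoff's bound with multiplier $\sigma^{-2}$, together with (8), gives
$$E[\Lambda_Y1_\Xi\mid\text{treatments}]=\Pr_{g,b,\sigma}(\Xi\mid\text{treatments})\le\exp\Big\{-\Big(\frac{\nu}{2\sigma_0^2}-C\delta_1-o(1)\Big)a_n\Big\}.\tag{9}$$

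Fix $\omega$ and the forest, and integrate (9) over the leaf values allowed by $\mathcal A$. By (4) and Lemma 4(b), these have prior mass at most $\exp\{-(\chi+o(1))r\ell\}$. By (6), (7) and (3), the integral is at most $\exp(-\Gamma a_n)$, where
$$\Gamma=\sum_j\Big(\chi y_j+\frac{(J_j^H)^3}{24\sigma_0^2y_j^2}\Big)-k\delta-C\delta_1-o(1)\ \ge\ c_*\sum_jJ_j^H-k\delta-C\delta_1-o(1).$$
If instead $r>D\kappa$, Lemma 4(b) alone gives $\Gamma=\chi D-o(1)$.

Average over $\omega$ and the forest, and apply Markov's inequality. Choosing $H$ large, then $\delta$ small, then $\delta_1$ small proves the lemma. ∎

### A.3 The Lower Bound

Let $O$ be a neighborhood of $b^\circ\in\mathcal E$. Let $\mathcal G$ be a set of sums of trees, determined by the treatments, on which $e^\circ=f-b^{\circ\prime}t-g$ satisfies $\|e^\circ\|_n^2\le\Delta\le1$. Then
$$\log Z(b\in O)\ge\log\Pi(\mathcal G)-\frac{n\Delta}{2\sigma_0^2}-O_P\big(\ell+\sqrt{n\Delta}\big).\tag{10}$$
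To see this, restrict $\omega$ to the ball of radius $n^{-2}$ about a point giving $(\Sigma_0,\sigma_0,b^\circ)$. This ball has prior mass at least $n^{-C}$. On it, uniformly over $\mathcal G$, the log likelihood ratio is
$$-\sigma_0^{-2}\sum_i\xi_ie^\circ(T^{(i)})-\frac{n\|e^\circ\|_n^2}{2\sigma_0^2}+O_P(1).$$
Now apply Jensen's inequality. The prior average of the first term over $\mathcal G$ is conditionally centered Gaussian with variance at most $n\Delta/\sigma_0^2$.

**Lemma 6.** *For $b^\circ\in\mathcal E_M$, any neighborhood $O$ of $b^\circ$ and $\zeta>0$, whp $Z(b\in O)\ge\exp\{-(c_*J(b^\circ)+\zeta)a_n\}$.*

*Proof.* By the *cost* of an event we mean minus its log prior probability. If no treatment is active, make each tree a single leaf with value within $1/n$ of $f(0)/M$. This costs $O(M\ell)=o(a_n)$, and (10) applies with $\Delta=M^2/n^2$.

Otherwise, write $f-b^{\circ\prime}t=\sum F_j(t_j)$ with the sum over active $j$, absorbing constants into one term. Give each active treatment $M'=\max(1,\lfloor M/k\rfloor)$ trees. Make the other trees single leaves with values in $[-1/n,1/n]$. They cost $o(a_n)$ and contribute $o(1/\kappa)$ to the error.

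*Step 1: the approximation.* Fix a small $\delta>0$ and an active $j$. With $z$ as in (3), put
$$\lambda=z\,(|F_j'|^{2/3}+\delta)\,p_j^{1/3}.$$
Define $x_0=0$ and consecutive cells $I_i=(x_i,x_{i+1}]$ with $\int_{I_i}\lambda=1/\kappa$. Keep those with $p_j(x_i)\ge n^{-0.7}$. Their number $K$ is of order $\kappa$, with
$$K\le\kappa z\{J_j(b^\circ)+O(\delta)\}.$$
Their widths satisfy $h_i\asymp\kappa^{-1}p_j(x_i)^{-1/3}\le n^{-0.1+o(1)}$. Since $|x_i|=O(\sqrt\ell)$, both $p_j$ and $\lambda$ vary by a factor $1+o(1)$ over adjacent cells.

Let the *window* $W_i$ be the leftmost fraction $1/\ell$ of $I_i$. It has probability at least $n^{-0.8-o(1)}$. So whp the count of observations in every window and cell is within a factor two of its mean.

We require the sum of the $M'$ trees to be a step function of $t_j$ with one cut in each window. Its value just after the cut in $W_i$ must be within $\eta=1/(\kappa\ell)$ of $F_j(x_{I_i})$. Its value before the first cut must be within $\eta$ of $F_j$ at the first $x_i$. Let $\mathcal G$ impose these requirements for all active $j$.

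Let $u_j(x)=F_j'(x_{I_i})(x-x_{I_i})$ on the kept cells, and $u_j=0$ elsewhere. The error of the step function differs from $u_j$ by $o(h_i)$ on $I_i\setminus W_i$, by $O(h_i)$ on $W_i$, and by $O(1+|x|)$ in the tails. The tails have probability $O(n^{-0.7})$. These deterministic bounds have mean square $o(\kappa^{-2})$ under $P$, and hence $o_P(\kappa^{-2})$ under $P_n$. Moreover,
$$\kappa^2Pu_j^2\to\frac1{12}\int\frac{F_j'^2p_j}{\lambda^2}\le\frac{J_j(b^\circ)}{12z^2},\qquad\kappa^4Pu_j^4=O(n^{1/4}).$$
For distinct $j,j'$ we have $P(u_ju_{j'})=o(\kappa^{-2})$. Indeed, (5) applies to the cells meeting $[-H,H]$, and the other cells contribute $O(\int_{|x|>H}p_j^{1/3})$ to $\kappa^2Pu_j^2$. By Chebyshev's inequality, whp we may take
$$n\Delta=\Big(\frac{J(b^\circ)}{12z^2}+\delta\Big)a_n.\tag{11}$$

*Step 2: the cost of the cuts.* Group the windows into consecutive blocks of $M'$, the last possibly incomplete. Within each block, assign the windows to distinct trees. There are at least
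$$(M'!)^{\lfloor K/M'\rfloor}=\exp\{K\log M'-o(a_n)\}$$
assignments, and they give disjoint events.

For a given assignment, build each tree by cutting recursively in the median of its remaining windows. The depth is $O(\ell)$, so each decision to stop or to split on variable $j$ costs $O(\log\ell)$. The cut falls in the required window with probability at least the window's count divided by the node's count, which is at least $1/n$.

Choose $H$ so that at most $\delta\kappa$ windows lie outside $[-H,H]$. Only $O(K/\ell)$ nodes have more than $\ell$ assigned windows remaining. Every other internal node whose window meets $[-H,H]$ spans $O(\ell M')=o(\kappa)$ cells of comparable probability. Its cut therefore succeeds with probability at least $c/(\ell^2M')$.

One assignment thus costs at most $K\log M'+\delta a_n+o(a_n)$. The union over assignments costs at most $\delta a_n+o(a_n)$.

*Step 3: the cost of the leaf values.* Require each of the $M'$ leaves containing $x_{I_0}$ to have value within $\eta/M'$ of $F_j(x_{I_0})/M'$. Moving outward, each cut introduces one new leaf, whose value must lie in an interval of length $2\eta$ determined by the earlier values. The permitted set has volume $(2\eta/M')^{M'}(2\eta)^K$.

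To bound the prior density on this set, consider the cut in $W_i$, and let $o_i$ be the number of cuts farther out on the same side. The Gaussian tail bound gives $o_i\le C\kappa p_j(x_i)^{1/3}\le C/h_i$. The jump at this cut is therefore $O(h_i)=O(1/(1+o_i))$. Among the cuts of its own tree on that side, counted from the outside, its position is at most $2+o_i/M'$.

Each leaf value is the central value of its tree plus a sum of jumps. Apply Hardy's inequality,
$$\sum_{a\ge1}\Big(\sum_{a'\ge a}d_{a'}\Big)^2\le4\sum_{a\ge1}a^2d_a^2,$$
to the jumps $d_a$ on each side of each tree. The squared leaf values then sum to $O(1+K/M'^2)$. Since $M\le2kM'$, the prior density is at least
$$\{M/(2\pi s^2)\}^{(K+M')/2}\exp\{-O(M+K)\}.$$
As $\eta\sqrt M=n^{-\chi+o(1)}$, the leaf values cost at most $\chi K\ell+o(a_n)$.

Summing over active treatments, $-\log\Pi(\mathcal G)\le\{\chi zJ(b^\circ)+O(\delta)+o(1)\}a_n$. Insert this and (11) into (10). The equality case of (3) gives $\chi z+1/(24\sigma_0^2z^2)=c_*$, and taking $\delta$ small completes the proof. ∎

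### A.4 The Theorems and Corollaries

**Proof of Theorem 1.** Lemma 6 gives
$$a_n^{-1}\log Z(b\in S)\ge-c_*\inf_{\operatorname{int}S}J^{(M)}-o_P(1).$$
For the matching upper bound, Lemma 1 lets us restrict to the compact set $\operatorname{cl}S\cap\{\operatorname{dist}(b,\mathcal E)\le1\}$. Each point of it in $\mathcal E_M$ has a neighborhood bounded by Lemma 5. Each other point has a neighborhood contributing at most $\exp(-Ca_n)$ for every $C$, by Lemmas 1 and 3 with $q=1$. (If $M\to\infty$, then eventually $\mathcal E_M=\mathcal E$ and Lemma 3 is not needed.) A finite subcover gives
$$a_n^{-1}\log Z(b\in S)\le-c_*\inf_{\operatorname{cl}S}J^{(M)}+o_P(1).$$
Taking $S=\mathbb R^k$ yields the expansion of $\log Z_n$, and dividing by $Z_n$ yields the posterior bounds. By Lemma 1 the posterior also concentrates on $\mathcal R(\delta)$, where $\|e\|_n\to0$. ∎

**Proof of Corollary 1.1.** A Gaussian integral gives $\int p_j^{1/3}=\sqrt3\,\{2\pi\operatorname{Var}(T_j)\}^{1/3}$, so minimizing $J$ is problem (2). Suppose a solution $\beta$ has fewer than $m$ zero entries and $R^2_{Y\sim U|T}<R^2_{\max}$. Some nonzero $w$ in the column space of $B_0$ vanishes on those entries. For small $|x|$, the point $\beta+xw$ is feasible and the objective is strictly concave in $x$. This contradicts minimality. The last claim follows because the solution set is closed. ∎

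**Proof of Theorem 2.** Choose $b^\circ\in\mathcal E_{qM}$ and divide its active treatments among the trees, at most $q$ to each. Whp all observed treatments are $O(\sqrt\ell)$. For each tree, take a grid of mesh $h=n^{-1/(q+2)}$ in its assigned coordinates.

The prior can produce the partition of the sample induced by this grid. Whenever a grid threshold separates the observations in a node, cut at the largest value in the node not exceeding that threshold. The resulting tree has at most $(C\sqrt\ell/h)^q$ leaves, and the decision at each node has probability at least $n^{-C}$.

Require each leaf value to be within $h$ of that tree's share of $f-b^{\circ\prime}t$ at an observation in the leaf, assigning the constant term to the first tree. This also has probability at least $n^{-C}$ per leaf, and gives $\Delta=O(h^2)$. With $A_n=n^{q/(q+2)}\ell^{q+2}$, inequality (10) shows that whp $Z_n\ge \exp(-A_n)$.

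By Lemmas 1 and 3 and a finite cover, the set $\{\operatorname{dist}(b,\mathcal E_{qM})\ge\delta\}$ whp contributes at most $\exp(-2A_n)$, for each $\delta>0$. ∎

**Proof of Corollary 2.1.** Let $b_0\in\mathcal E$ be the true bias, and let $b\ne b_0$ be another point of $\mathcal E$. The vector $b-b_0$ is a nonzero element of the column space of $B_0$, so it has at least $k-m+1$ nonzero entries. Each corresponding treatment is active at $b$ or at $b_0$. Hence $N(b)\ge k-m+1-N(b_0)>N(b_0)$, and Theorem 2 applies. ∎
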